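\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\po}{\pi^{\circ}}

\begin{document}
\title{Source-Independent Thresholds for the\\ Age of System Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor chooses among messages of several qualities, each with its own energy cost and its own probability of letting a remote controller stabilize a source. For a known binary Markov source, Kriouile, Assaad and Soleymani minimized the age of system instability (AoSI) plus energy by a multi-threshold policy. We ask what is lost if the thresholds are chosen with no model of the source. Our policy uses the thresholds that are optimal for the ordinary age of information. Suppose that the source has a memoryless stable mode and that stabilizing it never prolongs instability; its disturbances are otherwise arbitrary. We prove that, over every horizon, the expected AoSI of this policy is at most the expected total cost of any scheduler that knows all disturbances in advance. If its first threshold $n_1$ is positive, its total cost is within a factor $2+2/n_1$ of that scheduler's, for any number of qualities and any channel reliability. The same factor holds in the long run for independent, identically distributed excursions, against a scheduler that learns each excursion when it starts. As energy becomes expensive the factor tends to $2$, and no source-independent multi-threshold policy has a smaller limit.
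\end{abstract}

\section{Introduction}
In the networked control model of Kriouile, Assaad and Soleymani~\cite{kas}, a source moves between a stable and an unstable mode. A sensor can stay idle or send a compressed or an uncompressed message. The richer message uses more energy and is more likely to lead to stabilization. Performance is measured by energy plus the age of system instability (AoSI), the time since the source was last stable. The optimal policy escalates from silence to compressed and then to uncompressed messages as the AoSI grows.

The two thresholds of this policy depend on the transition probabilities of a binary Markov chain. That chain, however, is only a summary of a high-dimensional process. Its parameters describe faults, which may be too rare to measure and may change over time. It is therefore natural to ask how much the thresholds need to know about the source.

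We study the most pessimistic design, which assumes that the source fails at once and never recovers by itself. The AoSI is then the ordinary age of information (AoI), and the resulting policy $\po$ depends only on the costs and success probabilities of the messages. Let $n_1$ be its first threshold. It is positive whenever the cheapest message costs more than one unit of AoSI. For sources with a memoryless stable mode, we prove the following.
\begin{enumerate}
\item \textbf{Arbitrary disturbances}: Suppose that stabilizing the source never prolongs instability. Then the expected AoSI of $\po$ is at most the expected total cost of any policy that knows the whole future of the source. If $n_1\ge1$, the total cost of $\po$ is within a factor $2+2/n_1$ of that cost.
\item \textbf{High-dimensional sources}: If the excursions from the stable mode are independent and identically distributed (i.i.d.), the same factor holds for the long-run average cost against every policy that observes the full state.
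\item \textbf{Limits}: As energy becomes expensive, no source-independent multi-threshold policy has a limiting factor below $2$. If both conditions on the source are dropped, no causal policy has a factor that is bounded independently of the energy costs.
\end{enumerate}

\subsection{Related Work}
The AoI was introduced in~\cite{kyg}, and the age of incorrect information, a close relative of the AoSI, in~\cite{aoii}. Policies for such state-aware metrics have been derived for increasingly general Markov sources~\cite{lp,cau,zas}. As in~\cite{kas}, they are computed from the transition law of the source.

Paying to end a running cost of unknown duration is the ski-rental problem. Its optimal ratio is $2$ for deterministic algorithms~\cite{kmrs} and $e/(e-1)$ for randomized ones~\cite{kmmo}. The same ratios hold for TCP acknowledgment~\cite{dgs,kkr}, and several purchase options are treated in~\cite{lpr}. Tseng and Hsu~\cite{th} brought these methods to the AoI. Liu et al.~\cite{liu} obtained ratio $3$ for an adversarial ON/OFF channel that is observed before each decision. Hsu and Tseng~\cite{ht} found the asymptotically optimal randomized ratio when age increments and update costs are also adversarial. In these models a paid action takes effect with certainty. Speed scaling with an arbitrary power function~\cite{bcp,awt} does offer many effort levels, but progress there is deterministic and jobs do not disappear by themselves.

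We take from this literature the idea of balancing energy against waiting cost. With a single message that always succeeds, $\po$ is the classical break-even rule. Our contribution is that its guarantee survives for every set of \emph{unreliable} messages. The difficulty is that both policies then keep paying for random times and fall out of phase. We handle this with an inequality between survival functions (Lemma~\ref{lem:compare}) and a fractional matching between the episodes of the two policies.

\subsection{Paper Outline}
Section~\ref{sec:model} defines the sources and the benchmarks. Section~\ref{sec:main} constructs $\po$ and states its guarantees and their limits. Section~\ref{sec:num} gives an example, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Networked System Description}
In slot $t=0,1,\dots$ the sensor takes an action $\delta(t)\in\{0,\dots,K\}$, where $K\ge1$. Action $k$ costs energy $\lambda_k$ and \emph{succeeds} with probability $\sigma_k$, independently of the source and of the past. We assume
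\[
0=\sigma_0<\sigma_1<\dots<\sigma_K\le1,\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_K .
\]
A success makes the source stable in the next slot. In~\cite{kas}, $K=2$, $\sigma_1=\rho p$ and $\sigma_2=\rho q$, where $\rho$ is the decoding probability and $p,q$ are the stabilization probabilities of the two messages.

A \emph{source} is a deterministic or random sequence of \emph{lifetimes} $\ell(0),\ell(1),\ldots\in\{0,1,\dots\}\cup\{\infty\}$ that does not depend on the actions. If the source is stable in slot $u$ and is left alone, it is unstable in the next $\ell(u)$ slots and then stable again. What follows a stable slot thus does not depend on how that slot was reached. This is the sense in which the stable mode is memoryless.

\subsection{Metric Evolution and Classes of Sources}
The AoSI starts at $s(0)=0$ and evolves as
\[
s(t+1)=\begin{cases}0,&\text{if $\delta(t)$ succeeds or } s(t)=\ell(t-s(t)),\\ s(t)+1,&\text{otherwise.}\end{cases}
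\]
An \emph{episode} consists of a stable slot and the unstable slots, if any, that directly follow it. Slot $t$ belongs to the episode that starts in slot $t-s(t)$. An episode that starts in slot $u$ ends no later than slot $e(u)=u+\ell(u)$. We consider two classes of sources.

\emph{Nested sources.} A source is nested if, almost surely,
\begin{equation}\label{eq:nested}
u\le v\le e(u)\quad\Longrightarrow\quad e(v)\le e(u).
\end{equation}
In words, a source that is stabilized and fails again recovers no later than it would have without the intervention. No stationarity is required. Here are two examples.
\begin{itemize}
\item Faults appear at arbitrary times and last for arbitrary times. The source is unstable while some fault is active, and a success removes all faults that have appeared so far. Removing faults cannot delay recovery, so \eqref{eq:nested} holds.
\item Each slot carries an arbitrary label: \emph{fail}, \emph{recover} or \emph{hold} the current mode. If slot $u$ is labeled \emph{fail}, then $e(u)$ is the next slot labeled \emph{recover}; otherwise $e(u)=u$. Independent labels with probabilities $1-r_0$, $1-r_1$ and $r_0+r_1-1$ give the chain of~\cite{kas}, which stays stable with probability $r_0$, stays unstable with probability $r_1$, and satisfies $r_0+r_1\ge1$. These parameters may vary with time.
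\end{itemize}

\emph{Renewal sources.} A source is a renewal source if its lifetimes are i.i.d., with any distribution. This covers every time-homogeneous Markov chain, on any state space, with a single stable state: draw an independent excursion from that state for each slot. In particular, it covers the binary chain for all $(r_0,r_1)\in[0,1]^2$.

\subsection{Problem Statement}
A \emph{causal} policy uses the AoSI observed so far and its own past actions and their outcomes. An \emph{informed} policy may also use $\ell(0),\dots,\ell(t)$ in slot $t$. In the Markov example it may see the corresponding excursions as well, so every policy that observes the full state is informed. A \emph{clairvoyant} policy knows the whole source in advance. All policies may randomize, and none knows whether an action will succeed. A \emph{multi-threshold} policy takes an action that is a fixed nondecreasing function of $s(t)$.

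For a policy $\pi$ and a horizon $T$, put
\[
A_T(\pi)=\E^\pi\sum_{t<T}s(t),\qquad W_T(\pi)=\E^\pi\sum_{t<T}\lambda_{\delta(t)},\qquad J_T(\pi)=A_T(\pi)+W_T(\pi).
\]
Let $\bar J=\limsup_{T}J_T/T$, and define $\bar A$ and $\bar W$ in the same way. We seek a multi-threshold policy that depends only on the pairs $(\sigma_k,\lambda_k)$ and whose cost is close to that of policies that know the source.

\section{Main Results}\label{sec:main}
\subsection{The Policy and Its Structure}
For real $x$, define
\begin{equation}\label{eq:U}
U(x)=\inf_{k_0,k_1,\dots}\ \sum_{j\ge0}(x+j+\lambda_{k_j})\prod_{i<j}(1-\sigma_{k_i}),
\end{equation}
where the infimum is over all action sequences. There is a unique $\theta$ with $U(-\theta)=0$ (see Appendix~\ref{app:policy}). The function $V(s)=U(s-\theta)$ satisfies
\begin{equation}\label{eq:bellman}
\theta+V(s)=s+\min_k\big\{\lambda_k+(1-\sigma_k)V(s+1)\big\},\qquad V(0)=0 .
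\end{equation}
This is the Bellman equation of the AoI problem, that is, the equation of~\cite{kas} with $r_0=0$ and $r_1=1$. At AoSI $s$, the policy $\po$ takes the smallest minimizer $k(s)$ in \eqref{eq:bellman}. Write
\[
h(s)=\sigma_{k(s)},\qquad S_s(j)=\prod_{i<j}\big(1-h(s+i)\big),\qquad m(s)=\sum_{j\ge0}S_s(j).
\]
Let $n_1=\min\{s:k(s)>0\}$, and put $\gamma=2+2/n_1$ when $n_1\ge1$. For $g\in[0,1]$, define the convex function
\begin{equation}\label{eq:c}
c(g)=\sum_{w\ge0}c_w(g),\qquad c_w(g)=m(w+1)\,\big(g-h(w)\big)^+ .
\end{equation}
We use it only for $g\le\sigma_K$, where the sum has finitely many nonzero terms. The first lemma shows that $c(g)$ is a lower bound on the energy needed to obtain success probability $g$.

\begin{lemma}\label{lem:policy}
The function $k(s)$ is nondecreasing and equals $K$ for large $s$, so $\po$ is a multi-threshold policy. The function $m$ is finite and nonincreasing. For all $s\ge0$ and all actions $k$,
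\[
\theta\le m(0),\qquad V(s)\ge\sum_{w=1}^{s}m(w),\qquad \lambda_k\ge c(\sigma_k).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:policy}.
\end{IEEEproof}

Under $\po$, an episode with lifetime $n$ has expected length, AoSI and total cost
\[
M(n)=\sum_{j=0}^nS_0(j),\qquad H(n)=\sum_{j=0}^njS_0(j),\qquad G(n)=\sum_{j=0}^n\big(j+\lambda_{k(j)}\big)S_0(j).
\]
The second lemma shows that $\po$ does not overspend, whatever the lifetime.

\begin{lemma}\label{lem:energy}
For every finite $n\ge0$ and every $M'\in[M(n),n+1]$,
\begin{equation}\label{eq:energy}
G(n)+\theta\big(M'-M(n)\big)\le M(n)M' .
\end{equation}
Moreover, $G(n)\le2H(n)+M(n)$, and $G(n)\le\gamma H(n)$ if $n_1\ge1$. Finally, $(n_1+1)(n_1+2)\ge2\lambda_1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:energy}.
\end{IEEEproof}

Hence $n_1\ge1$ whenever $\lambda_1>1$, and $\gamma=2+O(\lambda_1^{-1/2})$ as $\lambda_1\to\infty$, uniformly in all other parameters. The third lemma is the central step. Within an episode, any AoSI that another policy saves relative to $\po$ must be paid for in energy.

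\begin{lemma}\label{lem:compare}
Let $s,n\ge0$ be integers, let $g_0,\dots,g_{n-1}\in[0,\sigma_K]$, and put $Q(j)=\prod_{i<j}(1-g_i)$. Then
\begin{equation}\label{eq:compare}
\sum_{j=0}^n(s+j)\big(S_s(j)-Q(j)\big)^+\le\sum_{j=0}^{n-1}Q(j)\,c(g_j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:compare}.
\end{IEEEproof}

\subsection{Guarantees for Unknown Sources}
\begin{theorem}\label{thm:nested}
Consider a nested source, a horizon $T$ and a clairvoyant policy $\pi$. For every nondecreasing function $f$ with $0\le f(s)\le s$,
\begin{equation}\label{eq:main}
\E^{\po}\sum_{t<T}f(s(t))\le\E^{\pi}\sum_{t<T}f(s(t))+W_T(\pi).
\end{equation}
In particular, $A_T(\po)\le J_T(\pi)$. Furthermore, $J_T(\po)\le2J_T(\pi)+T$. If $n_1\ge1$, then
\[
W_T(\po)\le\Big(1+\frac2{n_1}\Big)J_T(\pi),\qquad J_T(\po)\le\Big(2+\frac2{n_1}\Big)J_T(\pi).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nested}.
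\end{IEEEproof}

Inequality \eqref{eq:main} controls the persistence of instability at every scale. Take $f(s)=d\,\ind\{s\ge d\}$ with $d\ge1$. The expected number of slots with AoSI at least $d$ under $\po$ then exceeds that under $\pi$ by at most $W_T(\pi)/d$.

Renewal sources need not be nested. A policy can then gain by letting a short excursion run, because this postpones the next long one. The bounds on the total cost still hold in the long run.

\begin{theorem}\label{thm:renewal}
For every renewal source and every informed policy $\pi$, we have $\bar J(\po)\le2\bar J(\pi)+1$. If $n_1\ge1$, then $\bar J(\po)\le(2+2/n_1)\bar J(\pi)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:renewal}.
\end{IEEEproof}

In the setting of~\cite{kas} with $\lambda_1>1$, a single pair of thresholds is therefore within a factor $\gamma$ of optimal for all $(r_0,r_1)$. This remains true if the unstable mode hides an arbitrary Markov chain whose state the competitor observes.

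\subsection{Limits of Source-Independent Scheduling}
Let $B=\min_{k\ge1}\lambda_k/\sigma_k$ be the least expected energy per success. For a given source, let $\bar J^*$ be the infimum of $\bar J$ over informed policies. Lower bounds against this benchmark also hold against the clairvoyant one.

\begin{theorem}\label{thm:lower}
Fix $\sigma_1,\dots,\sigma_K$. Below, $o(1)$ refers to $B\to\infty$ and is uniform over policies.
\begin{enumerate}
\item[(i)] If a policy satisfies $\bar A\le\alpha\bar J^*$ and $\bar W\le\beta\bar J^*$ on all nested sources, with finite $\alpha,\beta\ge0$, then $\alpha\ge1-\beta/B$ and $\beta\ge B/(B+\sigma_1^{-2})$.
\item[(ii)] Every multi-threshold policy has $\bar J\ge(2-o(1))\bar J^*>0$ on some nested source and on some renewal source.
\item[(iii)] There is a random source, outside both classes, on which every causal policy has $\bar J\ge(\frac16-o(1))B^{1/4}\bar J^*>0$.
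\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Since $\lambda_1\ge\sigma_1B$, we have $n_1\to\infty$ as $B\to\infty$. In this limit, $\po$ attains at once the best possible constant for the AoSI and for the energy, namely $1$ for each. Its factor $2$ for their sum is the best possible among multi-threshold policies.

\begin{remark}
No constant factor can cover arbitrarily cheap messages. Take $K=1$, $\sigma_1=1$, $\lambda_1<1$, and the binary chain with $r_0=1-\lambda_1$ and $r_1=1$. In each slot a causal policy either pays $\lambda_1$ or faces an unstable next slot with probability at least $\lambda_1$, so $\bar J\ge\lambda_1$. An informed policy transmits exactly when the source is about to fail and has $\bar J=\lambda_1^2$.
\end{remark}

\section{Numerical Results}\label{sec:num}
We take $\rho=0.1$, $p=0.5$ and $q=0.9$ as in~\cite{kas}, with $\lambda_1=3$ and $\lambda_2=7$. In \eqref{eq:bellman}, the compressed message is preferred to silence when $V(s+1)>60$. The uncompressed message is preferred to the compressed one when $V(s+1)>100$. One finds $\theta\approx15.78$ and
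\[
V(4)\approx57.1,\qquad V(5)\approx69.4,\qquad V(7)\approx92.6,\qquad V(8)\approx103.7 .
\]
Thus $\po$ has thresholds $(4,7)$, and $\gamma=2.5$. Table~\ref{tab} compares it with the policy that is optimal when $(r_0,r_1)$ is known and only the AoSI is observed. The optimal thresholds vary widely across these three sources, while $\po$ loses less than $24\%$.

\begin{table}[h]
\centering
\caption{Average cost on three binary Markov sources}\label{tab}
\begin{tabular}{ccccc}
\toprule
$(r_0,r_1)$ & Optimal thresholds & Optimal cost & Cost of $\po$ & Ratio\\
\midrule
$(0.1,\,0.9)$ & $(8,16)$ & $7.60$ & $8.12$ & $1.068$\\
$(0.99,\,0.9)$ & $(1,9)$ & $0.614$ & $0.623$ & $1.015$\\
$(0.99,\,1)$ & $(1,1)$ & $1.81$ & $2.24$ & $1.237$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
For nested and renewal sources, the thresholds of an AoSI scheduler can be computed from the messages and the channel alone. When $n_1\ge1$, the AoI-optimal thresholds lose at most a factor $2+2/n_1$, however unreliable the messages are. We have not determined the best factor for the total cost among policies that are not multi-threshold; experience with ski rental suggests that it is below $2$. Our results also leave open superlinear penalties and sources whose stable mode has memory.

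\appendices
\section{Proof of Lemma~\ref{lem:policy}}\label{app:policy}
\emph{Construction.} In \eqref{eq:U}, only terms with $j<-x$ can be negative, and the constant sequence $K$ gives a finite sum. Hence $U$ is finite and grows at most linearly. A sequence whose sum is finite for one $x$ defines an affine function of $x$ with slope $\sum_j\prod_{i<j}(1-\sigma_{k_i})\in[1,\infty)$. So $U$ is concave and continuous, and $U(x+y)\ge U(x)+y$ for $y\ge0$. It therefore has a unique zero. Separating the first action in \eqref{eq:U} gives \eqref{eq:bellman}.

The action $k(s)$ minimizes $\lambda_k-\sigma_kV(s+1)$, and $V$ increases strictly to infinity. Hence $k(s)$ is nondecreasing and eventually equals $K$. It follows that $S_s(j)$ decays geometrically in $j$ and that $m$ is finite and nonincreasing.

\emph{Bounds on $V$ and $\theta$.} Iterating \eqref{eq:bellman} gives
\begin{equation}\label{eq:iterate}
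V(s)=\sum_{j=0}^nS_s(j)\big(s+j-\theta+\lambda_{k(s+j)}\big)+S_s(n+1)V(s+n+1).
\end{equation}
The last term vanishes as $n\to\infty$. So the sequence $k(s),k(s+1),\dots$ attains $U(s-\theta)$, and its slope is $m(s)$. Using this sequence at the two neighboring points gives
\[
U(s-\theta\pm1)\le V(s)\pm m(s).
\]
The lower sign yields $V(s)-V(s-1)\ge m(s)$ for $s\ge1$, which proves the bound on $V$. The upper sign yields $V(1)\le m(0)$. Taking $s=0$ and $k=0$ in \eqref{eq:bellman} gives $\theta\le V(1)\le m(0)$.

\emph{Bound on $\lambda_k$.} By the choice of $k(s)$, every action $k'$ satisfies
\begin{equation}\label{eq:price}
\lambda_{k'}-\lambda_{k(s)}\ge V(s+1)\big(\sigma_{k'}-h(s)\big).
\end{equation}
Fix $k$, and let $N$ be the number of $s$ with $h(s)<\sigma_k$. If $N=0$, then $c(\sigma_k)=0$. Otherwise put $\tilde h(s)=h(s)$ for $s<N$ and $\tilde h(N)=\sigma_k$. Sum \eqref{eq:price} over $s<N$, taking $k'=k(s+1)$ for $s<N-1$ and $k'=k$ for $s=N-1$. As $\tilde h$ is nondecreasing and $\lambda_{k(0)}\ge0$,
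\[
\lambda_k\ge\sum_{s<N}\big(\tilde h(s+1)-\tilde h(s)\big)\sum_{w=0}^{s}m(w+1)=\sum_{w<N}m(w+1)\big(\sigma_k-h(w)\big)=c(\sigma_k).
\]

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
By \eqref{eq:iterate} with $s=0$,
\begin{equation}\label{eq:G}
G(n)=\theta M(n)-S_0(n+1)V(n+1).
\end{equation}
Put $R=S_0(n+1)m(n+1)=m(0)-M(n)$. Lemma~\ref{lem:policy} gives $\theta\le M(n)+R$ and $S_0(n+1)V(n+1)\ge(n+1)R$. The left side of \eqref{eq:energy} is therefore at most
\[
\big(M(n)+R\big)M'-(n+1)R\le M(n)M' .
\]

Next, consider an episode of bounded random length $N$ under any policy. Its expected length is $M'=\E N$ and its expected AoSI is $H'=\E[N(N-1)/2]$. Jensen's inequality gives $M'(M'-1)\le2H'$. Hence
\begin{equation}\label{eq:jensen}
M'^2\le2H'+M',\qquad\text{and}\qquad M'^2\le\gamma H'\quad\text{if }M'\ge n_1+1\ge2 .
\end{equation}
Taking $M'=M(n)$ in \eqref{eq:energy} gives $G(n)\le M(n)^2\le2H(n)+M(n)$. Suppose $n_1\ge1$. If $n\ge n_1$, then $M(n)\ge n_1+1$, so $G(n)\le\gamma H(n)$ by \eqref{eq:jensen}. If $n<n_1$, then $G(n)=H(n)$.

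Finally, $n_1(n_1+1)/2+\lambda_1\le G(n_1)\le M(n_1)^2=(n_1+1)^2$, which is the last claim.

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
\emph{Step 1: Comparing expected lengths.} Write $Q_a(j)=\prod_{i<j}(1-g_{a+i})$, so that $Q=Q_0$. The usual telescoping of two products gives, for $r\ge0$ and $a+j\le n$,
\[
S_r(j)-Q_a(j)=\sum_{i<j}Q_a(i)\big(g_{a+i}-h(r+i)\big)S_{r+i+1}(j-i-1).
\]
Bound each middle factor by its positive part and sum over $j$. For $a+N\le n$, this gives
\begin{equation}\label{eq:tele}
\sum_{j=0}^N\big(S_r(j)-Q_a(j)\big)\le\sum_{i<N}Q_a(i)\,c_{r+i}(g_{a+i}).
\end{equation}

\emph{Step 2: The inequality without positive parts.} Put $\Delta(j)=S_s(j)-Q(j)$. We have the identity
\begin{align}
(s+j)\Delta(j)=s\Delta(j)&+\sum_{a=1}^jQ(a)\big[S_s(j-a)-Q_a(j-a)\big]\nonumber\\
&+\sum_{a=0}^jS_s(a)\big[S_{s+a}(j-a)-Q(j-a)\big].\label{eq:identity}
\end{align}
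Indeed, with $C=\sum_{a=0}^jQ(a)S_s(j-a)$, the first sum equals $C-S_s(j)-jQ(j)$ and the second equals $(j+1)S_s(j)-C$.

Sum \eqref{eq:identity} over $0\le j\le n$, and apply \eqref{eq:tele} to each of the three terms on the right, for each fixed $a$. Since $c_w(g)$ is nonincreasing in $w$, the first term contributes at most
\[
\sum_{i<n}Q(i)\,s\,c_{s+i}(g_i)\le\sum_{i<n}Q(i)\sum_{w<s}c_w(g_i).
\]
Since $Q(a)Q_a(i')=Q(a+i')$, the second contributes at most
\[
\sum_{a=1}^n\ \sum_{i'<n-a}Q(a+i')\,c_{s+i'}(g_{a+i'})=\sum_{i<n}Q(i)\sum_{s\le w<s+i}c_w(g_i).
\]
Since $0\le S_s(a)\le1$, the third contributes at most
\[
\sum_{a=0}^n\ \sum_{i<n-a}Q(i)\,c_{s+a+i}(g_i)\le\sum_{i<n}Q(i)\sum_{w\ge s+i}c_w(g_i).
\]
For each $i$, the three ranges of $w$ partition the nonnegative integers. Therefore
\begin{equation}\label{eq:signed}
\sum_{j=0}^n(s+j)\Delta(j)\le\sum_{i<n}Q(i)\,c(g_i).
\end{equation}

\emph{Step 3: Positive parts.} Let $\{a+1,\dots,b\}$ be a maximal interval on which $\Delta>0$. Since $\Delta(0)=0$, we have $a\ge0$ and $S_s(a)\le Q(a)$. Apply \eqref{eq:signed} with starting age $s+a$ and probabilities $g_a,\dots,g_{b-1}$:
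\[
\sum_{j=a+1}^b(s+j)\Delta(j)\le Q(a)\sum_{j=a}^b(s+j)\big[S_{s+a}(j-a)-Q_a(j-a)\big]\le\sum_{j=a}^{b-1}Q(j)\,c(g_j).
\]
The ranges $\{a,\dots,b-1\}$ of different intervals are disjoint. Summing over them proves \eqref{eq:compare}.

\section{Proof of Theorem~\ref{thm:nested}}\label{app:nested}
We condition on the source, so the lifetimes are deterministic. Define
\[
x(v)=\Pr\nolimits^{\po}\big(s(v)=0\big),\qquad P(v,t)=S_0(t-v)\ind\{v\le t\le e(v)\},\qquad y(u,t)=\Pr\nolimits^{\pi}\big(t-s(t)=u\big).
\]
Under $\po$, slot $t$ belongs to an episode that started in slot $v$ with probability $x(v)P(v,t)$. Each slot belongs to exactly one episode, so
\begin{equation}\label{eq:mass}
\sum_{v\le t}x(v)P(v,t)=1=\sum_{u\le t}y(u,t).
\end{equation}

\emph{Step 1: Matching the episodes.} We construct numbers $z(u,v)\ge0$ with $\sum_uz(u,v)=x(v)$ and
\begin{equation}\label{eq:match}
z(u,t)>0\quad\Longrightarrow\quad\sum_{v\le t}z(u,v)P(v,t)\le y(u,t).
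\end{equation}
Suppose they have been chosen for all $v<t$, and put $d(u)=y(u,t)-\sum_{v<t}z(u,v)P(v,t)$. By \eqref{eq:mass} and $P(t,t)=1$, we have $\sum_ud(u)=x(t)$. We can therefore choose $0\le z(u,t)\le d(u)^+$ with sum $x(t)$. This choice satisfies \eqref{eq:match}.

If $z(u,v)>0$, then $y(u,v)>0$, so $u\le v\le e(u)$. By \eqref{eq:nested}, also $e(v)\le e(u)$.

\emph{Step 2: Splitting the costs.} Put
\[
\phi(u,t)=\sum_{v\le t}z(u,v)P(v,t)f(t-v),\qquad
\psi(u,t)=\E^\pi\Big[\big(f(s(t))+\lambda_{\delta(t)}\big)\ind\{t-s(t)=u\}\Big].
\]
Summed over $u$ and $t<T$, these give the left and right sides of \eqref{eq:main}. Fix $u$, and call a slot $v<T$ \emph{marked} if $z(u,v)>0$. By Step~1, $\phi(u,t)$ vanishes before the first marked slot and after $e(u)$. Cut the remaining slots $t<T$ into blocks $\{a,\dots,a+n\}$ whose only marked slot is $a$. Since $\psi\ge0$, it suffices to compare $\phi$ and $\psi$ on each block.

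\emph{Step 3: One block.} Let $g_j=\E^\pi[\sigma_{\delta(a+j)}\mid a+j-s(a+j)=u]$, with $g_j=0$ if the condition has probability zero. Let $Q(j)=\prod_{i<j}(1-g_i)$. Since $u\le a$ and $a+n\le e(u)$, we have $y(u,a+j)=y(u,a)Q(j)$ for $j\le n$. Lemma~\ref{lem:policy} and the convexity of $c$ give
\[
\sum_{j=0}^n\psi(u,a+j)\ge y(u,a)\,\Gamma,\qquad\text{where}\quad\Gamma=\sum_{j=0}^nQ(j)\big[f(a-u+j)+c(g_j)\big].
\]
Let $u\le v\le a$. The function $f$ is nondecreasing and satisfies $0\le f(s)\le s$. Lemma~\ref{lem:compare} with $s=a-v$ therefore gives
\[
\sum_{j=0}^nS_{a-v}(j)f(a-v+j)\le\sum_{j=0}^nQ(j)f(a-v+j)+\sum_{j=0}^n(a-v+j)\big(S_{a-v}(j)-Q(j)\big)^+\le\Gamma .
\]
Also, $P(v,a+j)\le P(v,a)S_{a-v}(j)$. Using \eqref{eq:match} at the marked slot $a$, we obtain
\[
\sum_{j=0}^n\phi(u,a+j)\le\Gamma\sum_{v\le a}z(u,v)P(v,a)\le y(u,a)\,\Gamma .
\]
This proves \eqref{eq:main}. The choice $f(s)=s$ gives $A_T(\po)\le J_T(\pi)$.

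\emph{Step 4: Energy.} Put $L_v=\min\{\ell(v),T-1-v\}$. Summing over the episodes of $\po$ gives
\[
J_T(\po)=\sum_{v<T}x(v)G(L_v),\qquad A_T(\po)=\sum_{v<T}x(v)H(L_v),\qquad T=\sum_{v<T}x(v)M(L_v).
\]
By Lemma~\ref{lem:energy}, $J_T(\po)\le2A_T(\po)+T$. If $n_1\ge1$, the same lemma gives $J_T(\po)\le\gamma A_T(\po)$, that is, $W_T(\po)\le(\gamma-1)A_T(\po)$. The remaining claims now follow from $A_T(\po)\le J_T(\pi)$.

\section{Proof of Theorem~\ref{thm:renewal}}\label{app:renewal}
Let $\ell$ have the common law of the lifetimes. Under $\po$ the episodes are i.i.d., with geometric tails. The renewal-reward theorem gives $\bar J(\po)=\eta$, where $\eta=\E G(\ell)/\E M(\ell)$. By \eqref{eq:G} and its limit as $n\to\infty$, we have $0\le\eta\le\theta$.

Let $(\alpha,\beta)$ be either $(2,1)$ or, if $n_1\ge1$, $(\gamma,0)$. We must show that $\eta\le\alpha\bar J(\pi)+\beta$, so we may assume $\eta\ge\beta$.

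Fix $u<T$. Under $\pi$, condition on $s(u)=0$ and on the value of $\ell(u)$, and put $n=\min\{\ell(u),T-1-u\}$. Consider the part of this episode that lies before slot $T$. Let $M'\le n+1$, $H'$ and $G'\ge H'$ be its conditional expected length, AoSI and total cost. We claim that
\begin{equation}\label{eq:cycle}
\alpha G'+(\beta-\eta)M'\ge G(n)-\eta M(n).
\end{equation}

\emph{Case $M'\le M(n)$.} Let $g_j$ be the conditional success probability of $\pi$ at age $j$ of this episode. By Lemma~\ref{lem:policy} and the convexity of $c$, we have $G'\ge\sum_{j\le n}Q(j)(j+c(g_j))$. Lemma~\ref{lem:compare} with $s=0$ then gives $H(n)\le G'$. By Lemma~\ref{lem:energy},
\[
G(n)-\eta M(n)\le\alpha G'+(\beta-\eta)M(n)\le\alpha G'+(\beta-\eta)M' .
\]

\emph{Case $M'>M(n)$.} Here $M(n)<n+1$, so $n>n_1$ and $M'>n_1+1$. By $\eta\le\theta$, \eqref{eq:energy} and \eqref{eq:jensen},
\[
G(n)+\eta\big(M'-M(n)\big)\le M'^2\le\alpha H'+\beta M'\le\alpha G'+\beta M' .
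\]
This proves \eqref{eq:cycle}.

Put $\varepsilon_i=G(\infty)-G(i)$. The sum $\sum_i\varepsilon_i$ is finite because $S_0$ decays geometrically. By the definition of $\eta$,
\[
\E\big[G(\min\{\ell,i\})-\eta M(\min\{\ell,i\})\big]\ge\E\big[G(\ell)-\eta M(\ell)\big]-\varepsilon_i=-\varepsilon_i .
\]
For an informed policy, the event $s(u)=0$ is independent of $\ell(u)$. Average \eqref{eq:cycle} over $\ell(u)$, multiply by $\Pr^\pi(s(u)=0)$, and sum over $u<T$. This gives
\[
\alpha J_T(\pi)+(\beta-\eta)T\ge-\sum_{i\ge0}\varepsilon_i .
\]
Dividing by $T$ and letting $T\to\infty$ completes the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $k^*$ be an action that attains $B$. Since $\lambda_k\ge B\sigma_k$ for all $k$, the expected energy of any policy is at least $B$ times its expected number of successes. Equality holds for policies that use only the actions $0$ and $k^*$. On each source below, a positive fraction of slots have $\ell(t)\ge1$. Any such slot is unstable, contains a success, or precedes an unstable slot. Hence $\bar J^*>0$.

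For $L\ge1$, consider the nested source with $\ell(t)=L$ if $L+1$ divides $t$, and $\ell(t)=0$ otherwise. Under every policy, each period of $L+1$ slots begins in the stable mode. An informed policy can either stay idle or repeat $k^*$ until the first episode of the period ends. Since $\sum_jj(1-\sigma_1)^j\le\sigma_1^{-2}$, its cost per period is at most
\begin{equation}\label{eq:bench}
\min\big\{L(L+1)/2,\ B+\sigma_1^{-2}\big\}.
\end{equation}

\emph{(i)} Suppose a policy spends expected energy $w$ in a period. With probability at least $1-w/B$ it has no success there, so its expected AoSI in the period is at least $(1-w/B)L(L+1)/2$. Average over periods and use \eqref{eq:bench}. For $L=1$ we get $\alpha\ge1-\beta/B$. For general $L$ we get
\[
\alpha\big(B+\sigma_1^{-2}\big)\ge\Big(1-\frac{\beta(B+\sigma_1^{-2})}{B}\Big)\frac{L(L+1)}2 .
\]
Letting $L\to\infty$ gives the bound on $\beta$.

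\emph{(ii)} A policy that never transmits has an unbounded ratio as $L\to\infty$. Otherwise, let $n$ be its first threshold, and put $X=n(n+1)/2$, $i=\lceil B^{1/4}\rceil$ and $L=n+i$. The policy is idle before age $n$ and transmits at every age from $n$ on. So the first episode of each period costs at least
\[
X+B\big(1-(1-\sigma_1)^{i}\big)=(1-o(1))(X+B).
\]
We have $n\le\sqrt{2X}\le(X+B)/\sqrt{2B}$. Hence $L(L+1)/2=X+ni+i(i+1)/2=X+o(X+B)$, uniformly in $n$. The minimum in \eqref{eq:bench} is at most the mean of its two entries, which is $(1+o(1))(X+B)/2$. This proves the claim for nested sources.

For renewal sources, let each lifetime equal $L$ with probability $\epsilon$ and $0$ otherwise. The same bounds apply to each episode with lifetime $L$, and the informed policy pays nothing in the other episodes. Under both policies the mean episode length lies in $[1,1+\epsilon L]$. Taking $\epsilon=1/(BL)$ proves the claim.

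\emph{(iii)} Let $N=2\lfloor B^{1/4}/2\rfloor$, and divide time into blocks of $N^3$ slots. For each block, draw an independent uniform residue $\xi$ modulo $N$. Slots congruent to $\xi$ have lifetime $N-1$, and all other slots have infinite lifetime. Truncate all lifetimes at the end of the block, so that each block begins in the stable mode.

An informed policy learns $\xi$ within the first $N$ slots of the block. If $\xi=0$, it stays idle. Otherwise, after those slots, it uses $k^*$ in the slots congruent to $\xi-1$ until its first success, and then stays idle. The length of its first episode is at most $2N$ times a geometric variable with parameter $\sigma_{k^*}$. All later episodes start in slots congruent to $\xi$ and have at most $N$ slots. Its expected cost per block is thus at most
\[
B+4N^2\sigma_1^{-2}+N^4/2=\big(\tfrac32+o(1)\big)B .
\]

Now take a causal policy and condition on the earlier blocks. Run it, with the same policy and channel randomness, on an auxiliary block in which all lifetimes are infinite before truncation. This run is independent of $\xi$. Given the run, with probability at least $1/2$ none of its first $N/2$ episodes starts in a slot congruent to $\xi$. In that event the true run agrees with it throughout these episodes.

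If the auxiliary run has more than $N/2$ episodes, each of the first $N/2$ ends with a success. Otherwise its episodes cover the block, and by the Cauchy--Schwarz inequality their total AoSI is at least $N^5-N^3/2$. The expected cost is at least the expected AoSI plus $B$ times the expected number of successes. Per block, it is therefore at least
\[
\tfrac12\min\big\{BN/2,\ N^5-N^3/2\big\}=\big(\tfrac14-o(1)\big)B^{5/4}.
\]
The ratio of the two bounds is $(\frac16-o(1))B^{1/4}$. For large $B$, Theorems~\ref{thm:nested} and~\ref{thm:renewal} show that this source is in neither class.

\end{document}
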